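\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{A small-gain proof of convergence for an unknown input observer of coupled wave PDE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the stability and $H_\infty$ theorems of Ghaderi and Jacob for an unknown input observer of coupled semilinear wave equations. Their matrix inequalities, evaluated on a harmonic motion, show that each cosine mode of the error has gain below the reciprocal of the Lipschitz constant. Both theorems then follow by a small-gain argument, and no Lyapunov functional has to be constructed. The proof covers symmetric positive definite system matrices, and also nonsymmetric ones under a commutation relation used in the original proof. The $H_\infty$ bound is obtained in the space-time $\mathcal L^2$ norm. Two examples show that the commutation relation cannot be omitted in the nonsymmetric case, and that the bound can fail at a fixed point in space.
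\end{abstract}

\end{frontmatter}

\section{Introduction}
Wave equations model vibrating structures whose state can seldom be measured in full and which are driven in part by unknown forces. An unknown input observer estimates the state without access to these forces. Designs based on Lyapunov methods and matrix inequalities are available for nonlinear ordinary differential equations \cite{delshad} and for first-order semilinear hyperbolic systems \cite{cristofaro}. For coupled semilinear wave equations, Ghaderi and Jacob \cite{GJ} gave matrix inequalities for the asymptotic stability of the estimation error and for a prescribed $H_\infty$ attenuation level. Their proof, the only one known to us, builds a weighted energy with a cross term and makes it coercive through an eigenvalue bound on a parameter $\delta$. A long computation then brings its derivative into the form of the matrix inequalities, and the estimates are repeated for the $H_\infty$ problem.

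Frequency methods offer another route. The small-gain principle goes back to Sandberg and Zames \cite{desoer,zames}; see \cite{guiver} for infinite-dimensional systems. Evaluating a matrix inequality on a harmonic motion is the easy half of the Kalman--Yakubovich--Popov lemma \cite{rantzer}, and Gannot \cite{gannot} showed that frequency criteria can shorten stability proofs for damped oscillators. Decoupling by spatial frequency is standard \cite{bamieh}, as is the use of the numerical range of a quadratic pencil \cite{veselic}. We borrow these ideas, but no result of these works or of \cite{GJ} is needed below.

The contributions are as follows. (i) The Lyapunov computations for Theorems 4.1 and 5.1 of \cite{GJ} are replaced by one inequality between $n\times n$ matrices (Lemma~\ref{key}). Apart from it, we use Plancherel's theorem and the usual one-line energy balance. The upper bound on $\delta$ is not needed. (ii) The proof in \cite{GJ} uses a relation $PA_1=A_1P$ which its hypotheses do not imply. Our argument does without it when the system matrices are symmetric. For nonsymmetric matrices we assume it, and we show that the theorems are false if it is omitted. As in the proof in \cite{GJ}, the $H_\infty$ estimate is integrated over space, and we show that this too is necessary.

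\section{Problem statement}
For $x\in(0,1)$ and $t>0$, the plant of \cite{GJ} is
\begin{equation}\label{plant}
\begin{aligned}
w_{tt}&=Aw_{xx}-Bw_t-Dw+f(w)+Gu(t)+Fd(t),\\
w_x(0,t)&=C_1w_t(0,t),\qquad w_x(1,t)=0,\\
y(t)&=C\int_0^1w(x,t)\,dx+Ku(t)+Hd(t).
\end{aligned}
\end{equation}
Here $w(x,t)\in\mathbb R^n$ is the state and $y$ is the output. The known input $u$ and the unknown input $d$ are locally square integrable. All coefficient matrices are real and constant. The matrices $A,B,D,C_1$ are positive definite, by which we mean that their quadratic forms are positive; symmetry is stated separately. The symbols $\prec$ and $\preceq$ relate Hermitian matrices, as usual. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $\mathcal L^2((0,1);\mathbb R^n)$. The map $f$ acts on this space and satisfies
\[
\|f(v)-f(w)\|\le\gamma\|v-w\|\qquad\text{for some }\gamma>0 .
\]

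We need one textbook fact on linear ordinary differential equations.

\begin{lemma}\label{ode}
Let $\ddot\phi+B\dot\phi+R\phi=h$ on $(0,\infty)$, where $R\in\mathbb R^{n\times n}$, $h$ is locally square integrable, and the unforced equation is asymptotically stable. Put $Z(\omega)=R-\omega^2I+i\omega B$.
\begin{itemize}
\item[(a)] If $h\in\mathcal L^2(0,\infty)$, then $(\phi,\dot\phi)\to0$ as $t\to\infty$.
\item[(b)] If $\phi(0)=\dot\phi(0)=0$ and $Z(\omega)^*Z(\omega)\succeq W\succeq0$ for all real $\omega$, then $\int_0^\tau\phi^\top W\phi\,dt\le\int_0^\tau|h|^2\,dt$ for all $\tau>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The kernel in the variation of constants formula decays exponentially. Thus $h\in\mathcal L^2(0,\infty)$ gives $\phi\in\mathcal H^2(0,\infty)$, and (a) follows. For (b), replace $h$ by zero after time $\tau$, which does not change $\phi$ on $[0,\tau]$, and extend both functions by zero to $t<0$. Then $\phi\in\mathcal H^2(\mathbb R)$, the Fourier transforms satisfy $Z\hat\phi=\hat h$, and Plancherel's theorem gives the claim.
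\end{proof}

\section{Observer design}
The observer of \cite{GJ} is
\begin{equation}\label{observer}
\begin{aligned}
z_{tt}&=A_1z_{xx}-B_1z_t-D_1z+Mf(\widehat w)+G_1u+Ly,\\
\widehat w&=Tz+Qu+Ey,
\end{aligned}
\end{equation}
with $z_x=Mw_x$ at $x=0$ and $x=1$. Its matrices satisfy
\begin{equation}\label{match}
\begin{gathered}
A_1M=MA,\quad B_1M=MB,\quad D_1M=MD,\quad TM=I,\quad E=L,\\
LC=0,\quad LH=MF,\quad LK+G_1=MG,\quad Q+LK=0 .
\end{gathered}
\end{equation}
Put $e=\widehat w-w$, $\varepsilon=z-Mw$, $\eta=T\varepsilon$ and $g=f(\widehat w)-f(w)$. By \eqref{match} we have $G_1u+Ly=M(Gu+Fd)$ and $Qu+Ey=EHd$. Therefore
\begin{gather}
\varepsilon_{tt}=A_1\varepsilon_{xx}-B_1\varepsilon_t-D_1\varepsilon+Mg,\qquad \varepsilon_x(0,t)=\varepsilon_x(1,t)=0,\label{error}\\
e=\eta+EHd,\qquad \|g\|\le\gamma\|e\|.\label{loop}
\end{gather}
We consider weak solutions of \eqref{error} for which $(\varepsilon,\varepsilon_t)$ is continuous in time with values in $\mathcal H^1\times\mathcal L^2$.

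A subscript $j\ge0$ on $\varepsilon,\eta,g$ denotes the coefficient in the orthonormal basis $\varphi_0=1$, $\varphi_j=\sqrt2\cos j\pi x$. Testing \eqref{error} with $\varphi_j$ and multiplying by $T$ gives
\begin{equation}\label{mode}
\ddot\eta_j+B\dot\eta_j+(D+j^2\pi^2A)\eta_j=g_j .
\end{equation}
The matrix associated with \eqref{mode} in Lemma~\ref{ode} is
\[
Z_j(\omega)=D+j^2\pi^2A-\omega^2I+i\omega B .
\]

\section{Stability analysis}
The design involves two further matrices $P,\Gamma$ and a scalar $\delta$. Both theorems use the following assumptions, which Remark~\ref{compare} compares with \cite{GJ}.
\begin{itemize}
\item[(H1)] The equations \eqref{match} hold, $A_1,D_1,P$ are symmetric positive definite, $B_1$ is positive definite, and $\delta>0$.
\item[(H2)] Either $A,B,D$ are symmetric, or $PA_1=A_1P$.
\end{itemize}

\begin{theorem}\label{stab}
Assume {\rm(H1)}, {\rm(H2)} and
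\begin{gather}
\Pi=\begin{bmatrix}
-B_1^\top P-PB_1+\delta P+\frac\delta2B_1^\top B_1&PM\\
M^\top P&-\Gamma+\frac\delta2M^\top M
\end{bmatrix}\prec0,\label{lmi1}\\
-\delta PD_1+\delta P^2+\gamma^2T^\top T\prec0,\qquad\Gamma\prec I.\label{lmi2}
\end{gather}
Then for $d=0$ the estimation error is globally asymptotically stable: the norm of $(e,e_t)$ in $\mathcal H^1\times\mathcal L^2$ is bounded by a fixed multiple of its initial value and tends to zero as $t\to\infty$.
\end{theorem}

Define
\[
N=\delta M^\top(PD_1-P^2)M .
\]
Since $TM=I$, the first inequality in \eqref{lmi2} says that $N\succ\gamma^2I$. Thus $\rho=\lambda_{\min}(N)^{1/2}$ exceeds $\gamma$. The next lemma shows that every mode has gain at most $1/\rho$.

\begin{lemma}\label{key}
Under the assumptions of Theorem~\ref{stab}, for all real $\omega$ and $j\ge0$,
\[
Z_0^*Z_0\succeq N,\qquad Z_j^*Z_j\succeq\rho^2I .
\]
\end{lemma}

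\begin{proof}
Put $S=M^\top PM\succ0$ and $\lambda=\frac\delta2+i\omega$. For $\xi,h\in\mathbb C^n$, let $v=i\omega M\xi$ and $a=Mh-B_1v=M(h-i\omega B\xi)$. Evaluating \eqref{lmi1} at $(v,h)$ and using $\Gamma\prec I$ gives
\[
|h|^2\ge2\re v^*Pa+\delta v^*Pv+\tfrac\delta2\big(|Mh|^2+|B_1v|^2\big).
\]
The last term is at least $\frac\delta4|a|^2\ge\delta\re(PM\xi)^*a-\delta|PM\xi|^2$. Hence
\begin{align}
|h|^2&\ge2\re\big[\bar\lambda\,\xi^*S(h-i\omega B\xi)\big]+\delta\omega^2\xi^*S\xi-\delta|PM\xi|^2\notag\\
&=\xi^*N\xi+2\re\big[\bar\lambda\,\xi^*S(h-Z_0\xi)\big].\label{master}
\end{align}
The equality uses $2\re\lambda=\delta$ and the symmetry of $SD=M^\top PD_1M$, which is part of \eqref{lmi2}. It remains to choose $h$.

For $h=Z_j\xi$, the last term of \eqref{master} is $2j^2\pi^2\re[\bar\lambda\,\xi^*SA\xi]$. It vanishes for $j=0$, which proves the first claim. If $PA_1=A_1P$, then $SA=M^\top PA_1M\succ0$, so the term is nonnegative and the second claim follows as well.

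If instead $A,B,D$ are symmetric, write $\bar\lambda Z_0=X+iY$ with $X,Y$ real and symmetric. Let $\xi$ be a real unit eigenvector of $X$ with eigenvalue $\theta$, and take $h=\rho\lambda\xi/|\lambda|$. Then \eqref{master} gives $\rho^2\ge\rho^2+2(\rho|\lambda|-\theta)\,\xi^\top S\xi$. Thus $X\succeq\rho|\lambda|I$, and for all $\zeta\in\mathbb C^n$
\[
|\lambda|\,|\zeta|\,|Z_j\zeta|\ge\re\big[\bar\lambda\,\zeta^*Z_j\zeta\big]
=\zeta^*\big(X+\tfrac\delta2j^2\pi^2A\big)\zeta\ge\rho|\lambda|\,|\zeta|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stab}]
Below, $c$ denotes constants independent of $j$, of time and of the solution. Let $\En_j=|\dot\varepsilon_j|^2+\varepsilon_j^\top(D_1+j^2\pi^2A_1)\varepsilon_j$. The total energy $\En=\sum_j\En_j$ is equivalent to the squared norm of $(\eta,\eta_t)$ in $\mathcal H^1\times\mathcal L^2$. Since $B_1$ is positive definite,
\begin{equation}\label{energy}
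\dot\En_j=2\dot\varepsilon_j^\top(Mg_j-B_1\dot\varepsilon_j)\le c|g_j|^2 .
\end{equation}
For $g_j=0$, the energy $\En_j$ decreases strictly along nonzero solutions, so each unforced equation \eqref{mode} is asymptotically stable. By Lemmas~\ref{ode}(b) and~\ref{key}, for any forcing $g$ the solution of \eqref{mode} \emph{with zero initial data} satisfies
\begin{equation}\label{gain}
\rho^2\int_0^\tau\|\eta\|^2dt\le\int_0^\tau\Big(\eta_0^\top N\eta_0+\rho^2\sum_{j\ge1}|\eta_j|^2\Big)dt\le\int_0^\tau\|g\|^2dt .
\end{equation}

Now let $d=0$, so that $e=\eta$ and $\|g\|\le\gamma\|\eta\|$, and allow any initial data. Fix a smooth function $\chi(t)$ that vanishes near $0$ and equals $1$ for $t\ge1$. Then $\chi\eta$ has zero initial data and solves \eqref{mode} with the forcing $h=\chi g+2\dot\chi\eta_t+(\ddot\chi I+\dot\chi B)\eta$, which equals $g$ for $t\ge1$. So \eqref{gain} gives, for all $\tau>1$,
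\[
(\rho^2-\gamma^2)\int_1^\tau\|\eta\|^2dt\le\int_0^1\|h\|^2dt .
\]
On $[0,1]$ we have $\|g\|^2+\|h\|^2\le c\En\le c\En(0)$, by \eqref{energy} and Gronwall's inequality. As $\rho>\gamma$, we obtain $\int_0^\infty\|g\|^2dt\le c\En(0)$. Each $\En_j$ therefore tends to zero by Lemma~\ref{ode}(a), and \eqref{energy} gives $\sum_j\sup_t\En_j(t)\le c\En(0)$. Hence $\En(t)\le c\En(0)$, and $\En(t)\to0$ by dominated convergence.
\end{proof}

\begin{remark}\label{compare}
Assumption (H1) is contained in the hypotheses of \cite{GJ}, where $\delta>0$ is tacit. If positive definiteness of $A,B,D$ in \cite{GJ} includes symmetry, then (H2) holds automatically. If it does not, the second alternative in (H2) is the identity $PA_1=A_1^\top P$ used in the proof there, and Example~\ref{ex1} shows that the statement fails without (H2). The bound $\delta<\min\{\lambda_{\min}(P),\lambda_{\min}(PD_1)\}/\lambda_{\max}(P)$ and the positive definiteness of $M$ and $T$, all assumed in \cite{GJ}, are not used here.
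\end{remark}

\section{$H_\infty$ design}
The disturbance term $EHd$ in \eqref{loop} is constant in space, so it appears only in the mode $j=0$. This is the mode for which \eqref{gain} contains the full matrix $N$, and no further estimate is needed.

\begin{theorem}\label{hinf}
Let $\mu>0$. Assume {\rm(H1)}, {\rm(H2)}, $\Gamma\prec I$ and
\[
\Theta=\begin{bmatrix}
a_{11}&0&PM&0\\
0&a_{22}&0&(1+\gamma^2)T^\top EH\\
M^\top P&0&a_{33}&0\\
0&(1+\gamma^2)H^\top E^\top T&0&a_{44}
\end{bmatrix}\prec0,
\]
where $a_{11}$ and $a_{33}$ are the two diagonal blocks of $\Pi$, and
\[
a_{22}=-\delta PD_1+\delta P^2+(1+\gamma^2)T^\top T,\qquad
a_{44}=(1+\gamma^2)H^\top E^\top EH-\mu^2I .
\]
Then the conclusion of Theorem~\ref{stab} holds for $d=0$. Moreover, for every $d\in\mathcal L^2(0,\infty)$, the initial condition $\varepsilon(\cdot,0)=\varepsilon_t(\cdot,0)=0$ implies
\begin{equation}\label{perf}
\int_0^\infty\!\!\int_0^1|e(x,t)|^2\,dx\,dt\le\mu^2\int_0^\infty|d(t)|^2\,dt .
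\end{equation}
\end{theorem}

\begin{proof}
Both $\Pi$ and $a_{22}$ are principal submatrices of $\Theta$. Hence Theorem~\ref{stab} applies and $\rho^2>1+\gamma^2$. Evaluating $\Theta$ at $(0,M\eta_0,0,d)$ gives
\[
(1+\gamma^2)|\eta_0+EHd|^2\le\eta_0^\top N\eta_0+\mu^2|d|^2 .
\]
Since $\|e\|^2=|\eta_0+EHd|^2+\sum_{j\ge1}|\eta_j|^2$, it follows from \eqref{gain} and \eqref{loop} that
\[
(1+\gamma^2)\int_0^\tau\|e\|^2dt\le\int_0^\tau\big(\|g\|^2+\mu^2|d|^2\big)dt
\le\int_0^\tau\big(\gamma^2\|e\|^2+\mu^2|d|^2\big)dt .
\]
Cancel the terms with $\gamma^2$ and let $\tau\to\infty$.
\end{proof}

Since $\Theta\prec0$ persists when $\mu$ is slightly decreased, the gain in \eqref{perf} is in fact strictly below $\mu$.

\section{Numerical examples}
The two examples in this section are not used in the proofs. They explain the form of the statements, and both satisfy the additional hypotheses of \cite{GJ} listed at the end of Remark~\ref{compare}. In both, $C_1=I$ and the matrices $C,K,G,G_1,Q$ are zero.

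\begin{example}[(H2) cannot be omitted]\label{ex1}
Take $n=2$, let $F,H,L,E$ be zero, and put
\begin{gather*}
\pi^2A=\begin{bmatrix}4&6\\3/2&4\end{bmatrix},\quad
\pi^2A_1=\begin{bmatrix}4&3\\3&4\end{bmatrix},\quad
B=B_1=\tfrac15I,\quad D=D_1=596I,\\
M=T^{-1}=\diag(\tfrac15,\tfrac25),\quad P=\diag(4,1),\quad\Gamma=0.9I,\quad\delta=\tfrac15 .
\end{gather*}
Let $f(w)=4(-w^{(2)},w^{(1)})^\top$ for $w=(w^{(1)},w^{(2)})^\top$, so that $\gamma=4$. The matrix $A$ is positive definite and (H1) holds. After reordering, $\Pi$ is the direct sum of the negative definite blocks
\[
\begin{bmatrix}-0.796&0.8\\0.8&-0.896\end{bmatrix},\qquad
\begin{bmatrix}-0.196&0.4\\0.4&-0.884\end{bmatrix},
\]
and $N=\diag(18.944,\,19.04)\succ(1+\gamma^2)I$. So the matrix inequalities of both theorems hold, for every $\mu>0$. However, the mode $j=1$ satisfies
\[
\ddot\eta_1+\tfrac15\dot\eta_1+\begin{bmatrix}600&10\\-5/2&600\end{bmatrix}\eta_1=0,
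\]
and this matrix has the eigenvalue $600+5i$. The equation $s^2+s/5+600+5i=0$ has a root $s=-\frac1{10}+\alpha+i\beta$ with $\alpha\ge0$, where $\beta^2=600+\alpha^2-\frac1{100}$ and $4\alpha^2\beta^2=25$. If $\alpha\le\frac1{10}$, then $4\alpha^2\beta^2\le24$, a contradiction. Hence $\re s>0$, and the error grows exponentially for some initial data.
\end{example}

\begin{example}[The integral over $x$ cannot be omitted]\label{ex2}
Condition (C2) of \cite{GJ} is printed without an integral over $x$, although the proof there leads to \eqref{perf}. To see that the bound can fail at a fixed $x$, take scalar data with $B,B_1,F,H,L,E,M,T,P$ equal to $1$, and
\[
A=A_1=(800\pi)^{-2},\quad D=D_1=17,\quad\delta=\tfrac14,\quad\Gamma=\tfrac78,\quad\mu=3 .
\]
Let $f(w)=\psi\int_0^1w\,dx$ with $\psi=800^{-1/2}\sum_{j=1}^{800}\varphi_j$, so that $\gamma=1$. After reordering, $\Theta$ is the direct sum of
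\[
\begin{bmatrix}-13/8&1\\1&-3/4\end{bmatrix}\prec0,\qquad
\begin{bmatrix}-2&2\\2&-7\end{bmatrix}\prec0,
\]
so Theorem~\ref{hinf} applies. Since $\psi$ has mean zero, zero initial data give $\eta_0\equiv0$ and $g=\psi d$. The map $d\mapsto e(0,\cdot)$ is thus a stable finite-dimensional linear system. Its gain at frequency zero is
\[
1+\frac1{20}\sum_{j=1}^{800}\frac1{17+(j/800)^2}\ge1+\frac{40}{18}>\mu .
\]
Hence the $\mathcal L^2(0,\infty)$ gain from $d$ to $e(x,\cdot)$ exceeds $\mu$ at $x=0$, and by continuity at all nearby $x$.
\end{example}

\section{Conclusion}
Under (H1) and (H2), the matrix inequalities of \cite{GJ} imply a small-gain condition that is uniform over the cosine modes of the error. This one fact gives asymptotic stability in the energy norm and the $H_\infty$ bound in the space-time $\mathcal L^2$ norm, with no upper bound on $\delta$. Assumption (H2) is automatic for symmetric system matrices and cannot be omitted for nonsymmetric ones. The restrictive matching equations \eqref{match} belong to the observer itself and are left unchanged.

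\end{document}
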